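\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert_2}
\newcommand{\snorm}[1]{\lVert#1\rVert_{\sigma,2}}
\newcommand{\tnorm}[1]{\lVert#1\rVert_{\tau,\infty}}
\newcommand{\tth}{\tilde{\theta}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Fitted Value Iteration for Combinatorial Optimization:\\
A Short Convergence Proof by Quadratic Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davidovich, Shtern, Wasserkrug and Megiddo give batch sizes and numbers of
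projected gradient steps under which fitted value iteration converges on the
decision processes that arise from combinatorial optimization. Their proof
relies on the large-deviation theory of sample average approximation. We give
a short, self-contained proof from one observation: the sampling error is a
quadratic polynomial in the value function, and a quadratic has at least half
its maximal modulus on a $16^{-N}$ fraction of any $N$-dimensional convex
body. The argument needs no covering numbers, no tail bounds and no Lipschitz
constant for the loss. It removes a logarithmic factor from the batch size and
one term from the error bound. Two constants in the original statement, the
stepsize limit and a radius, have to be corrected, and we show by example that
neither correction can be omitted.
\end{abstract}

\section{Introduction}

A combinatorial optimization (CO) problem asks for the best element of a
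finite set of feasible solutions. If solutions are built one symbol at a time,
the problem becomes a deterministic, undiscounted Markov decision process
(MDP), whose optimal value function one may try to learn by reinforcement
learning (RL). Davidovich, Shtern, Wasserkrug and Megiddo~\cite{DSWM} make
this translation systematic, building on Karp and Held~\cite{KH}. They then
study fitted value iteration (FVI)~\cite{MS}. Each iteration replaces a
least-squares projection by its sample average approximation (SAA), which is
solved inexactly by projected gradient descent (PGD). Their main convergence
theorem \cite[Theorem~4.11]{DSWM} says how many samples and gradient steps
suffice, and bounds the expected error.

The statistical work in their proof is done by a general theorem on SAA
\cite[Theorem~5.18]{SDR}, which covers the parameter set by a net and applies
large-deviation bounds. To invoke it, one controls the empirical Lipschitz
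constant of the loss by Cram\'er's theorem. The resulting probability bound is
then converted to an expectation through the distance to a set of near-optimal
parameters. We know of no other proof. Sharper general results on convex SAA
exist, but they require more work and are expressed in other parameters.
Carmon, Livni and Yehudayoff~\cite{CLY} combine a net with concentration of
Bregman divergences. Liu and Tong~\cite{LT} avoid nets by a stability argument
for strongly convex or regularized problems.

\paragraph{Contribution}
We regard the loss as a function of the value function instead of the
parameter. It is then a quadratic polynomial, however the value functions are
parametrized. A three-point interpolation identity and Jensen's inequality
bound the expected sampling error directly (Lemma~\ref{lem:quad}), and this
replaces the whole statistical argument described above. For $N$ parameters,
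accuracy $\epsilon_t$ and sub-Gaussian constant $\omega_t$, we find that
\[
  n_t\ \ge\ 32\,\omega_t^2\,\epsilon_t^{-2}\,\ln(2\cdot 16^N)
\]
samples suffice. The covering constant, the Lipschitz constant of the loss and
the Cram\'er rate, all of which enter the batch size in~\cite{DSWM}, are gone.
The number of PGD steps is unchanged and the error bound is smaller.

Read literally, \cite[Theorem~4.11]{DSWM} is false, because two of its
constants lack properties that its proof uses. We give them those properties
(Remark~\ref{rem:corrections}) and prove the theorem with no other restriction.

The ideas behind Lemma~\ref{lem:quad} are classical. Salem and
Zygmund~\cite{SZ} bounded random trigonometric polynomials by integrating an
exponential moment over a set where the polynomial is large; see
\cite[Chapter~6]{Kahane}, and~\cite{DM} for sub-Gaussian versions in several
variables. The existence of such a set in a convex body is an easy case of the
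Remez-type inequality of Brudnyi and Ganzburg~\cite{BG}. Shrinking a convex
set toward an optimal point is also the device of Blum and Kalai~\cite{BK}.
Our contribution is to see that this method applies to FVI, with constants
good enough to recover the original theorem. The remaining steps are standard
and are also used in~\cite{DSWM}; we include their proofs.

\paragraph{Overview}
The lemma on quadratics is stated in \S\ref{sec:prologue}. In \S\ref{sec:rl}
we describe FVI, state the theorem and relate it to the original. We conclude
in \S\ref{sec:summary}. Appendix~\ref{app:proofs} contains all proofs, and
Appendix~\ref{app:examples} the two counterexamples.

\subsection{Mathematical Notation}

Let $\cS$ be a finite state space with an absorbing state $s_\infty$, and let
$\cV^0$ be the space of real functions on $\cS$ that vanish at $s_\infty$. Fix
weights $\tau:\cS\to(0,\infty)$ and a distribution $\sigma$ with support
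$\cS\setminus\{s_\infty\}$. Put
\[
  \tnorm{V}\triangleq\max_s\frac{\abs{V(s)}}{\tau(s)},\qquad
  \snorm{V}^2\triangleq\sum_s\sigma(s)V(s)^2,\qquad
  c(\sigma,\tau)\triangleq\min_{s\ne s_\infty}\tau(s)\sqrt{\sigma(s)}.
\]
Since $\sqrt{\sigma(s)}\,\abs{V(s)}\le\snorm{V}$ for every $s$, we have
\begin{equation}\label{eq:norms}
  c(\sigma,\tau)\tnorm{V}\le\snorm{V},\qquad V\in\cV^0 .
\end{equation}
If $p$ is the point nearest to $y$ in a closed convex subset $K$ of a
Euclidean space, then differentiating the squared distance along the segment
from $p$ to $u$ gives
\begin{equation}\label{eq:angle}
  \langle y-p,\,u-p\rangle\le0,\qquad u\in K.
\end{equation}

\section{Prologue: Random Quadratics}\label{sec:prologue}

An average cannot in general control a maximum, because a function may have a
narrow peak. A quadratic on a convex set has no such peak. Its modulus stays
above half the maximum on a copy of the whole set, shrunk by a factor of $16$.
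Moment bounds at individual points therefore control the maximum.

\begin{lemma}\label{lem:quad}
Let $K$ be a nonempty compact convex subset of a Euclidean space, of affine
dimension at most $N$. Let $Z$ be a random polynomial of degree at most two
such that $\E\,e^{\zeta Z(u)}\le e^{v\zeta^2/2}$ for all $u\in K$ and
$\zeta\in\R$, where $v\ge0$. Then
\[
  \E\max_K\abs{Z}\le\sqrt{8v\ln(2\cdot16^N)} .
\]
\end{lemma}

\section{RL Training}\label{sec:rl}

\subsection{Preliminaries}

The MDP has finitely many actions $a$, rewards $r(s,a)$ and transitions
$\lambda(s,a)$, with $r(s_\infty,a)=0$ and $\lambda(s_\infty,a)=s_\infty$. Its
Bellman map on $\cV^0$ is $BV(s)=\max_a\{r(s,a)+V(\lambda(s,a))\}$. Value
functions are approximated in a family
$\cV_\Theta=\{V_\theta\mid\theta\in\Theta\}\subset\cV^0$. The following two
assumptions are those of \cite[\S4.7]{DSWM}.

\begin{assumption}\label{as:scheme}
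The set $\Theta\subset\R^N$ is compact and convex, with diameter $D_\Theta$.
The set $\cV_\Theta$ is convex, and
$\abs{V_\theta(s)-V_{\theta'}(s)}\le L(s)\norm{\theta-\theta'}$ for all
$s\in\cS$ and $\theta,\theta'\in\Theta$.
\end{assumption}

The map $\theta\mapsto V_\theta$ need not be affine. Let $\Pi^\sigma_\Theta$
denote the projection onto $\cV_\Theta$ in $\snorm{\cdot}$.

\begin{assumption}\label{as:contraction}
The map $\Pi^\sigma_\Theta B$ contracts $\tnorm{\cdot}$ with modulus
$\gamma<1$.
\end{assumption}

We write $\tilde V^*\in\cV_\Theta$ for its fixed point.

\subsection{Fitted Value Iteration}

FVI starts from any $\tth_0\in\Theta$. Iteration $t$ draws fresh independent
states $s_1,\dots,s_{n_t}$ from $\sigma$. The loss, its mean and its sample
average are
\[
  f_t(\theta,s)\triangleq\bigl(BV_{\tth_t}(s)-V_\theta(s)\bigr)^2,\qquad
  f_t(\theta)\triangleq\E_{s\sim\sigma}f_t(\theta,s),\qquad
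  \hat f_t(\theta)\triangleq\frac1{n_t}\sum_{i=1}^{n_t}f_t(\theta,s_i).
\]
The next parameter $\tth_{t+1}$ is obtained from $\tth_t$ by $c_t$ PGD steps
$\theta\mapsto\operatorname{proj}_\Theta(\theta-\eta_t\nabla\hat f_t(\theta))$.

As in~\cite{DSWM}, $\omega_t$ is any number such that, for all
$\theta,\theta'\in\Theta$ and $\zeta\in\R$,
\begin{equation}\label{eq:omega}
  \E_{s\sim\sigma}\exp\Bigl(\zeta\bigl[f_t(\theta,s)-f_t(\theta)
  -f_t(\theta',s)+f_t(\theta')\bigr]\Bigr)\le e^{\omega_t^2\zeta^2/2}.
\end{equation}
Such a number exists because the losses are bounded. The quantities
$\omega_t,n_t,c_t,\eta_t$ may depend on earlier iterations.

\subsection{Sample Average Approximation}

Denote the expected error by $e_t\triangleq\E\tnorm{V_{\tth_t}-\tilde V^*}$.

\begin{theorem}\label{thm:fvi}
Let Assumptions~\ref{as:scheme} and~\ref{as:contraction} hold, and let
$\epsilon_0\ge\epsilon_1\ge\cdots$ be positive numbers. Suppose that at each
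iteration every $f_t(\cdot,s)$ is convex on $\Theta$ with
$(1/\eta_t)$-Lipschitz gradient, and that
\begin{equation}\label{eq:budget}
  n_t\ge\frac{32\omega_t^2}{\epsilon_t^2}\ln(2\cdot16^N),\qquad
  c_t\ge\frac{D_\Theta^2}{\eta_t\epsilon_t}.
\end{equation}
Let $\rho$ be any upper bound on $e_0,\dots,e_{T-1}$; the choice
$\rho=\tnorm{L}D_\Theta$ is always valid. Then
\begin{equation}\label{eq:error}
  e_T\le\min_{0\le t<T}\left\{\gamma^{T-t}\rho
  +\frac{\sqrt{\epsilon_t}}{(1-\gamma)\,c(\sigma,\tau)}\right\}.
\end{equation}
In particular, $e_T\to0$ if $\epsilon_t\to0$.
\end{theorem}

The bound in \cite[Theorem~4.11]{DSWM} is \eqref{eq:error} with
$1/c(\sigma,\tau)$ enlarged to $2\tnorm{L}D_\Theta+1/c(\sigma,\tau)$. It is
stated for $\epsilon_t<1/4$, for the same $c_t$, and for
\begin{equation}\label{eq:old}
  n_t\ge\max\left\{\frac{32\omega_t^2}{\epsilon_t^2}
  \left[N\ln\frac{16\nu D_\Theta\hat\kappa_t}{\epsilon_t}
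  +\frac12\ln\frac1{\epsilon_t}\right],\
  \frac1{2\beta_t}\ln\frac1{\epsilon_t}\right\}.
\end{equation}
Here $\kappa_t(s)$ is a Lipschitz constant of $f_t(\cdot,s)$, the number
$\hat\kappa_t$ exceeds $\E_\sigma\kappa_t$, and $\beta_t$ is a Cram\'er rate.
The constant $\nu$ is such that $\Theta$ has a $\delta$-net of at most
$(\nu D_\Theta/\delta)^N$ points for $0<\delta<D_\Theta$ (for a smaller range
of $\delta$, see Remark~\ref{rem:nu}). The original batch size is covered as
well.

\begin{coro}\label{cor:old}
If all $\epsilon_t<1/4$, then Theorem~\ref{thm:fvi} also holds with
\eqref{eq:old} as the condition on $n_t$.
\end{coro}

\begin{remark}[The two corrections]\label{rem:corrections}
(i) In~\cite{DSWM} the stepsize satisfies $\eta_t\le1/\kappa_t^*$, where
$\kappa_t^*=\max_s\kappa_t(s)$ is a Lipschitz constant of the \emph{loss}. The
PGD rate invoked there \cite[Theorem~9.16]{Beck} needs a Lipschitz constant of
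the \emph{gradient}, and this is what we assume. Whenever $\kappa_t^*$ is such
a constant, Theorem~\ref{thm:fvi} allows every $\eta_t\in(0,1/\kappa_t^*]$.
Otherwise FVI may fail to converge (\S\ref{app:step}).

(ii) In~\cite{DSWM}, $\rho$ is a radius computed from the rewards and the
layer structure of the MDP. The proof uses it as a bound on the distance from
the iterates to $\tilde V^*$, and this is how we define it. With the original
value the error bound may fail, even for a valid stepsize
(\S\ref{app:radius}).
\end{remark}

\section{Summary and Outlook}\label{sec:summary}

The statistical part of the convergence theorem for FVI reduces to one
inequality for random quadratics. Convexity of $\cV_\Theta$ is essential to
the argument: it bounds the affine dimension by $N$ and keeps the shrunken
copy inside the family. Nonconvex families, such as general neural networks,
lie outside both this proof and the original theorem.

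\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proofs of Section~\ref{sec:prologue}}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
Fix a realization of $Z$, and let $M=\max_K\abs{Z}$ be attained at $x$. For
$u\in K$, the polynomial $q(a)=Z(x+a(u-x))$ has degree at most two, so
\[
  128\,q(\tfrac1{16})=105\,q(0)+30\,q(\tfrac12)-7\,q(1),
\]
as one checks on $1$, $a$ and $a^2$. Since $\abs{q(0)}=M$ and $\abs{q}\le M$
on $[0,1]$, this gives $\abs{q(\frac1{16})}\ge\frac{68}{128}M\ge M/2$. Thus
$\abs{Z}\ge M/2$ on $x+\frac1{16}(K-x)\subseteq K$.

Let $\mu$ be the uniform probability measure on $K$ within its affine hull.
The shrunken copy has measure at least $16^{-N}$, so for every $\zeta>0$,
\[
  e^{\zeta M/2}\le16^N\int_K\bigl(e^{\zeta Z}+e^{-\zeta Z}\bigr)\,d\mu .
\]
Take expectations, using Jensen's inequality on the left and the hypothesis
under the integral on the right. Taking logarithms,
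\[
  \tfrac12\zeta\,\E M\le\ln(2\cdot16^N)+\tfrac12v\zeta^2 .
\]
Divide by $\zeta/2$ and take the infimum over $\zeta>0$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:rl}}

\begin{proof}[Proof of Theorem~\ref{thm:fvi}]
Fix $t$, and let $\E_t$ denote expectation conditional on the earlier
iterations. Choose $\theta^*$ with
$V_{\theta^*}=\Pi^\sigma_\Theta BV_{\tth_t}$, and split the excess loss as
\begin{equation}\label{eq:split}
  f_t(\theta)-f_t(\theta^*)=\hat f_t(\theta)-\hat f_t(\theta^*)+Z(V_\theta).
\end{equation}
Both $f_t(\theta)$ and $\hat f_t(\theta)$ are weighted sums of the squares
$(BV_{\tth_t}(s)-V_\theta(s))^2$. Hence the sampling error $Z$ is a polynomial
of degree at most two in the vector $V_\theta$.

\emph{Sampling.} The compact set $\cV_\Theta$ is a Lipschitz image of a subset
of $\R^N$, so its Hausdorff dimension is at most $N$. Being convex, it
contains a ball of its affine hull, so its affine dimension is at most $N$
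too. By \eqref{eq:omega} and independence,
$\E_t\,e^{\zeta Z(V_\theta)}\le e^{\omega_t^2\zeta^2/(2n_t)}$ for all $\theta$
and $\zeta$. Lemma~\ref{lem:quad} and \eqref{eq:budget} give
\begin{equation}\label{eq:sampling}
  \E_t\max_{\cV_\Theta}Z
  \le\sqrt{8\omega_t^2\ln(2\cdot16^N)/n_t}\le\epsilon_t/2 .
\end{equation}

\emph{Descent.} This is the usual argument for PGD; cf.~\cite{Beck}. Let
$\theta\mapsto\theta^+$ be one step and let $u\in\Theta$. By smoothness and
convexity of $\hat f_t$, and then by \eqref{eq:angle},
\begin{align*}
  2\eta_t\bigl(\hat f_t(\theta^+)-\hat f_t(u)\bigr)
  &\le2\eta_t\langle\nabla\hat f_t(\theta),\theta^+-u\rangle
     +\norm{\theta-\theta^+}^2\\
  &\le2\langle\theta-\theta^+,\theta^+-u\rangle+\norm{\theta-\theta^+}^2
   =\norm{\theta-u}^2-\norm{\theta^+-u}^2 .
\end{align*}
Taking $u=\theta$ shows that no step increases $\hat f_t$. Taking $u=\theta^*$
and summing over the $c_t$ steps therefore gives
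$\hat f_t(\tth_{t+1})-\hat f_t(\theta^*)\le D_\Theta^2/(2\eta_tc_t)
\le\epsilon_t/2$. Together with \eqref{eq:split} and \eqref{eq:sampling}, this
yields
\begin{equation}\label{eq:onestep}
  \E_t\bigl[f_t(\tth_{t+1})-f_t(\theta^*)\bigr]\le\epsilon_t .
\end{equation}

\emph{Contraction.} Expanding $f_t(\theta)=\snorm{V_\theta-BV_{\tth_t}}^2$
around $V_{\theta^*}$ and applying \eqref{eq:angle} shows that
$\snorm{V_\theta-V_{\theta^*}}^2\le f_t(\theta)-f_t(\theta^*)$. By
\eqref{eq:norms}, \eqref{eq:onestep} and Jensen's inequality,
$\E_t\tnorm{V_{\tth_{t+1}}-V_{\theta^*}}\le\sqrt{\epsilon_t}/c(\sigma,\tau)$.
By Assumption~\ref{as:contraction},
$\tnorm{V_{\theta^*}-\tilde V^*}\le\gamma\tnorm{V_{\tth_t}-\tilde V^*}$. Hence
\[
  e_{t+1}\le\gamma e_t+\sqrt{\epsilon_t}/c(\sigma,\tau).
\]
Iterating from any $t<T$, with $e_t\le\rho$ and $\epsilon_j\le\epsilon_t$ for
$j\ge t$, proves \eqref{eq:error}. The choice $\rho=\tnorm{L}D_\Theta$ is
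valid because $V_{\tth_t}$ and $\tilde V^*$ both lie in $\cV_\Theta$. For
convergence, use this $\rho$ and $t=\lfloor T/2\rfloor$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:old}]
The batch size was used only to obtain \eqref{eq:onestep}. If
$\epsilon_t\ge\hat\kappa_tD_\Theta$, then \eqref{eq:onestep} holds for any
batch, since $f_t$ is $\hat\kappa_t$-Lipschitz. Otherwise, apply the
definition of $\nu$ with $\delta=\epsilon_t/\hat\kappa_t<D_\Theta$. A net is
nonempty, so $\nu D_\Theta\hat\kappa_t/\epsilon_t\ge1$. As $\epsilon_t<1/4$,
the square bracket in \eqref{eq:old} is at least $N\ln16+\ln2$. Thus $n_t$
satisfies \eqref{eq:budget}.
\end{proof}

\begin{remark}\label{rem:nu}
The definition of $\nu$ in \cite[Remark~4.12]{DSWM} leaves the range of
$\delta$ implicit. Corollary~\ref{cor:old} remains true if a net of at most
$e^H$ points, $H=N\ln(\nu D_\Theta/\delta)$, is assumed only at the scale
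$\delta=\epsilon_t/(16\hat\kappa_t)$ that appears in \eqref{eq:old}. In that
case the assumed net takes the place of $\mu$, in the standard way. Jensen's
inequality gives
$\exp(\zeta\,\E_t\max_{\rm net}Z)\le e^{H+\omega_t^2\zeta^2/(2n_t)}$ for
$\zeta>0$, so
$\E_t\max_{\rm net}Z\le\sqrt{2\omega_t^2H/n_t}\le\epsilon_t/4$. The map
$\theta\mapsto Z(V_\theta)$ has Lipschitz constant
$\E_\sigma\kappa_t+n_t^{-1}\sum_i\kappa_t(s_i)$, whose mean is at most
$2\hat\kappa_t$. Passing from the net to $\Theta$ thus adds at most
$\epsilon_t/8$, and $\E_t\max_{\cV_\Theta}Z\le\epsilon_t/2$ still holds.
\end{remark}

\section{Examples in Detail}\label{app:examples}

These examples justify Remark~\ref{rem:corrections} and play no part in the
proofs. Both use the CO problem with a one-letter alphabet and a single
feasible string, of length one and value $1$. Its MDP is the chain
$s_e\to s_1\to s_\infty$ with rewards $1$ and $0$. Writing
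$V=(V(s_e),V(s_1))$, we have $BV=(1+V(s_1),0)$.

Take $\sigma=(0.9,0.1)$ and weights $(\tau_0,\tau_1,\tau_\infty)=(4,2,1)$ on
the three states. The largest reward is $R=1$, the largest layer has $W=1$
state, and the largest ratio of consecutive weights is $\gamma^\tau=1/2$. The
radius in \cite[Theorem~4.11]{DSWM} is therefore
\[
  \rho=\frac{R\sqrt W\gamma^\tau}{1-\gamma^\tau}
  \Bigl(\frac1{\tau_\infty}-\frac1{\tau_0}\Bigr)=\frac34 .
\]
In both examples $\tth_0=0$ and $V_{\tth_0}=0$, so the expressivity and
initialization conditions of~\cite{DSWM} hold. Both schemes are linear, so
$\cV_\Theta$ and the losses are convex. Let $p_t$ be the fraction of batch $t$
that equals $s_e$.

\subsection{The Stepsize}\label{app:step}

Let $\Theta=[0,\frac12]$ and $V_\theta=(4\theta,0)$. The first coordinate of
$\Pi^\sigma_\Theta BV$ is $1+V(s_1)$ clipped to $[0,2]$. Hence
Assumption~\ref{as:contraction} holds with $\gamma=1/2$, and
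$\tilde V^*=(1,0)$. At every iteration $f_t(\theta,s_e)=(4\theta-1)^2$ and
$f_t(\theta,s_1)=0$. These are $8$-Lipschitz on $\Theta$, so the original
statement allows $\eta_t=1/8$.

A PGD step is then
$\theta\mapsto\operatorname{proj}_\Theta(\theta-p_t(4\theta-1))$, which
exchanges $0$ and $\frac12$ whenever $p_t\ge\frac12$. By Chebyshev's
inequality, $\Pr[p_t<\frac12]\le0.09/(0.16\,n_t)<1/n_t$. Choose $n_t$ to
satisfy both \eqref{eq:old} and $n_t\ge2^{t+2}$. With probability at least
$\frac12$, all iterates lie in $\{0,\frac12\}$, where the error equals
$\frac14$. So $e_T\ge\frac18$ for every $T$, however many PGD steps are taken.

\subsection{The Radius}\label{app:radius}

Let $\Theta=[0,10]$ and $V_\theta=(\theta,\theta)$. The parameter of
$\Pi^\sigma_\Theta BV$ is $0.9(1+V(s_1))$ clipped to $\Theta$. Hence
Assumption~\ref{as:contraction} holds with $\gamma=0.9$, and
$\tilde V^*=(9,9)$. At $t=0$ the two losses are $(\theta-1)^2$ and $\theta^2$,
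so $\eta_0=1/20$ is allowed by both the original and the corrected stepsize
condition.

A PGD step is $\theta\mapsto0.9\,\theta+0.1\,p_0$, which preserves $[0,1]$.
Therefore $e_1\ge(9-1)/2=4$. The original bound at $T=1$ is
$0.9\cdot\frac34+O(\sqrt{\epsilon_0})$, which is below $1$ for small
$\epsilon_0$.

\end{document}
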